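# A Short Convergence Proof for Stochastic Dimension-Reduced Second-Order Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the convergence theorems of Liu, Xie, Deng, Ge and Ye for DR-SOPO and DVR-SOPO. These methods reach a subspace second-order stationary point with $\mathcal O(\epsilon^{-3.5})$ and $\mathcal O(\epsilon^{-3})$ samples, respectively. Our proof compares each step with a repetition and a reversal of the previous step. It needs no global optimality theorem for trust-region subproblems, no bound on a Lagrange multiplier, and no matrix concentration inequality. It attains the stated constants or better ones, and removes the logarithm of the dimension from the Hessian batch size. We also restore a factor missing from the original gradient batch sizes, and show by example that a correction is necessary.

## 1 Introduction

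Policy gradient methods minimize an expected cost using sampled trajectories. Curvature information can reduce the number of trajectories required, but a full Newton or trust-region step is expensive. Building on DRSOM (Zhang et al., 2022), Liu et al. (2023) restricted the step to the plane spanned by the gradient estimate and the previous step. Their main results, Theorems 3.11 and 4.2, give convergence rates for this method, DR-SOPO, and for its variance-reduced form, DVR-SOPO.

Their proof is organized around the Lagrange multiplier of the subproblem. The global optimality theorem for trust-region subproblems ties the multiplier to the model decrease, and bounds on the multiplier then control the gradient and the curvature. The Hessian sampling error is handled by the matrix Khintchine inequality.

We show that the choice of search plane makes this machinery unnecessary.

- First, the previous step $d_t$ and its reverse $-d_t$ are both feasible at iteration $t$. The quadratic terms cancel when the two are compared. This bounds the slope along $d_t$ by a central difference of objective values, which telescopes. The rest of the gradient is small by first-order optimality.
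- Second, the plane is fixed before the Hessian is sampled, so only a $2\times2$ block of the sampling error matters. The formula for the variance of a sample mean controls that block.
- Finally, these observations prove both theorems for every $\epsilon>0$. The curvature bound improves from $-3\sqrt\epsilon$ to $-2\sqrt\epsilon$, and the Hessian batch is smaller.

**Comparison with the original statements.** We keep the algorithms, assumptions, radius and iteration count of Liu et al., with one correction. Let $M$ be the Lipschitz constant of the Hessian. Their Lemmas 3.8 and 4.1 assert a mean squared gradient error of $\epsilon^2/(144M^2)$, but their batch sizes give $\epsilon^2/144$. We therefore multiply the gradient batch sizes by $M^2$. For $M\le1$, our theorems contain the printed ones. For large $M$, the printed ones are false. Appendix B gives a counterexample and shows what the printed batch sizes do guarantee.

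Two further steps of the original proof affect its constants. The multiplier bound omits a factor of two on the error terms, and Markov's inequality at four times the mean gives probability $3/4$ rather than $7/8$. Our argument establishes both claimed constants.

### 1.1 More on Related Work

**Fixed-radius trust regions.** The closest analyses are those of Shen et al. (2019b) and Xie et al. (2023); see also Ye (2022). The first treats inexact derivatives in the full space. The second extends the approach of Liu et al. to generalized smoothness. Both bound the multiplier through the global optimality theorem (Conn et al., 2000, Corollary 7.2.2), and their Hessian batches contain the logarithm of the dimension. Curtis et al. (2018), Hamad and Hinder (2024) and Sirotenko (2026) analyze simple deterministic methods with adaptive radii, which do not include the algorithms considered here.

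**Borrowed ideas.** Testing a trust-region step against an eigenvector is classical (Conn et al., 2000). Nesterov and Polyak (2006) compare a cubic Newton step with an arbitrary point, much as we do in (7). The gradient moment bound is due to Yuan et al. (2022). The Hessian-aided estimator is due to Shen et al. (2019a), and we bound its error by the usual martingale argument (Fang et al., 2018), as Liu et al. do. The splitting (9) is also standard. We are not aware of an earlier use of the comparison with $\pm d_t$ for this purpose.

**Paper structure.** Section 2 fixes notation. Sections 3 and 4 state the results for the two algorithms, and Section 5 concludes. Appendix A contains the proofs, and Appendix B treats the printed batch sizes.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$.

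A policy $\pi_\theta$ with $\theta\in\mathbb R^n$ generates a trajectory $\tau=(s_0,a_0,\dots,s_{N-1},a_{N-1})$ of a Markov decision process. With costs $r_h=r(s_h,a_h)$ and discount $\gamma\in[0,1)$, the objective is
$$J(\theta)=\mathbb E\sum_{h<N}\gamma^h r_h,\qquad J^*=\inf_\theta J(\theta).$$
Let $z_h=\nabla\log\pi_\theta(a_h\mid s_h)$. The standard derivative estimators are
$$g(\theta;\tau)=\sum_{h<N}\gamma^h r_h\sum_{i\le h}z_i,\qquad H(\theta;\tau)=\nabla g(\theta;\tau)+g(\theta;\tau)\Big(\sum_{h<N}z_h\Big)^{\mathsf T}.$$
As in Liu et al., we assume that differentiation under the integral sign is valid. Then $z_h$ has mean zero given the trajectory up to $s_h$. Differentiating $J$ and dropping the mean-zero terms $r_hz_i$ with $i>h$ gives $\mathbb E g=\nabla J$. Differentiating again gives $\mathbb E H=\nabla^2J$.

We use two elementary facts. The mean $\bar X$ of $b$ independent copies of a random vector $X$ satisfies
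$$\mathbb E\|\bar X-\mathbb EX\|^2\le \mathbb E\|X\|^2/b. \tag{1}$$
If $\nabla^2J$ is $M$-Lipschitz, Taylor's formula gives
$$\begin{aligned}
\big|J(\theta+d)-J(\theta)-\nabla J(\theta)^{\mathsf T}d-\tfrac12d^{\mathsf T}\nabla^2J(\theta)d\big|&\le\tfrac M6\|d\|^3,\\
\|\nabla J(\theta+d)-\nabla J(\theta)-\nabla^2J(\theta)d\|&\le\tfrac M2\|d\|^2.
\end{aligned}\tag{2}$$

## 3 DR-SOPO

### 3.1 Algorithm

Given a gradient estimate $g_t$ and the previous step $d_t$, set
$$\mathcal L_t=\operatorname{span}\{g_t,d_t\},\qquad B_t=\{d\in\mathcal L_t:\|d\|\le\Delta\}.$$
Let $P_t$ be the orthogonal projector onto $\mathcal L_t$. The projected Hessian is $\tilde\nabla^2J(\theta_t)=P_t\nabla^2J(\theta_t)P_t$.

**Algorithm 1 (DR-SOPO).** Fix $\theta_0$ and any $d_0$, for example $d_0=0$. For $t=0,\dots,T$:

1. Let $g_t$ be the mean of $g(\theta_t;\tau)$ over a fresh batch $\mathcal M_g$.
2. Let $H_t$ be the symmetric part of the mean of $H(\theta_t;\tau)$ over a fresh batch $\mathcal M_H$.
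3. Set $\theta_{t+1}=\theta_t+d_{t+1}$, where
$$d_{t+1}\in\operatorname*{argmin}_{d\in B_t}\ m_t(d),\qquad m_t(d)=g_t^{\mathsf T}d+\tfrac12d^{\mathsf T}H_td. \tag{3}$$

Taking the symmetric part does not change $m_t$. Substituting $d=-\alpha^1g_t+\alpha^2d_t$ turns (3) into the two-variable subproblem of Liu et al. Ties may be broken by any measurable rule.

### 3.2 Complexity analysis

The following are Assumptions 3.2–3.5 of Liu et al.

**Assumption 3.1.** $|r(s,a)|\le R$ for all $s,a$.

**Assumption 3.2.** For all $\theta$ and $h$, $\mathbb E\|z_h\|^4\le G^4$ and $\mathbb E\|\nabla^2\log\pi_\theta(a_h\mid s_h)\|^2\le L^2$.

**Assumption 3.3.** $\nabla^2J$ is $M$-Lipschitz, with $M>0$.

**Assumption 3.4.** For some $C>0$ and all $t$,
$$\|(\nabla^2J(\theta_t)-\tilde\nabla^2J(\theta_t))d_{t+1}\|\le MC\|d_{t+1}\|^2.$$

We also use their constants
$$G_g^2=\frac{G^2R^2}{(1-\gamma)^3},\qquad G_H^2=\frac{N^4G^4R^2}{(1-\gamma)^2}+\frac{L^2R^2}{(1-\gamma)^4},\qquad \tilde C=C+\frac1{24}.$$

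**Lemma 3.5 (Sampling).** *Under Assumptions 3.1 and 3.2, $\mathbb E\|g(\theta;\tau)\|^2\le G_g^2$ and $\mathbb E\|H(\theta;\tau)\|^2\le2G_H^2$. Moreover, however $g_t$ is computed in step 1,*
$$\mathbb E\|P_t(H_t-\nabla^2J(\theta_t))P_t\|^2\le 4G_H^2/|\mathcal M_H|.$$

The next lemma is deterministic and is the core of the proof. Write $J_t=J(\theta_t)$, and define
$$e_t=\|g_t-\nabla J(\theta_t)\|+\Delta\|P_t(H_t-\nabla^2J(\theta_t))P_t\|,$$
$$Z_t=\frac{J_{t-1}-J_{t+1}}{2\Delta}+\frac{M\Delta^2}6+e_t\qquad(t\ge1).$$

**Lemma 3.6 (Comparison).** *Under Assumptions 3.3 and 3.4, the steps (3) satisfy, for $t\ge0$,*
$$J_{t+1}-J_t\le\tfrac16M\Delta^3+\Delta e_t, \tag{4}$$
$$\tfrac12\Delta^2\lambda_{\min}(\tilde\nabla^2J(\theta_t))\ge J_{t+1}-J_t-\tfrac16M\Delta^3-2\Delta e_t. \tag{5}$$
*For $t\ge1$, we have $Z_t\ge0$ and*
$$\|\nabla J(\theta_t)\|\le(\tfrac12+C)M\Delta^2+e_{t-1}+Z_t. \tag{6}$$

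Averaging these inequalities gives the main theorem.

**Theorem 3.7 (Convergence rate of DR-SOPO).** *Let Assumptions 3.1–3.4 hold. Fix $\epsilon>0$ and $\Delta_J\ge J(\theta_0)-J^*$. Run Algorithm 1 with $\Delta=2\sqrt\epsilon/M$ and positive integers*
$$T\ge\frac{24M^2\Delta_J}{\epsilon^{3/2}},\qquad|\mathcal M_g|\ge\frac{144M^2G_g^2}{\epsilon^2},\qquad|\mathcal M_H|\ge\frac{9\cdot24^2G_H^2}{\epsilon}.$$
*If $\bar t$ is uniform on $\{1,\dots,T\}$ and independent of the run, then*
$$\mathbb E\|\nabla J(\theta_{\bar t})\|\le\frac{3+4\tilde C}{M}\,\epsilon,\qquad \mathbb E\,\lambda_{\min}(\tilde\nabla^2J(\theta_{\bar t}))\ge-2\sqrt\epsilon,$$
*and*
$$\Pr\Big(\|\nabla J(\theta_{\bar t})\|\le\frac{12+4C}{M}\,\epsilon\Big)\ge\frac78.$$

The original Hessian batch size, $22\cdot24^2G_H^2\log(n)/\epsilon$, meets our requirement for every $n\ge2$. The original probability bound has the larger constant $12+16\tilde C$. Multiplying the batch sizes by the number of iterations gives the sample complexity.

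**Corollary 3.8 (Sample complexity of DR-SOPO).** *With the smallest admissible parameters, the number of gradient and Hessian-vector queries is, as $\epsilon\to0$,*
$$\mathcal O\Big(\frac{\Delta_JM^4G_g^2}{\epsilon^{3.5}}+\frac{\Delta_JM^2G_H^2}{\epsilon^{2.5}}\Big).$$

## 4 DVR-SOPO

### 4.1 Algorithm

Only the gradient estimate changes. Draw $a$ uniformly from $[0,1]$, put $\theta(a)=\theta_{t-1}+ad_t$, and draw $\tau$ under $\pi_{\theta(a)}$. Conditionally on the past,
$$\mathbb E[H(\theta(a);\tau)d_t]=\int_0^1\nabla^2J(\theta(a))d_t\,da=\nabla J(\theta_t)-\nabla J(\theta_{t-1}).$$
Let $\xi_t$ be the mean of $H(\theta(a);\tau)d_t$ over a fresh batch $\widehat{\mathcal M}_g$ of independent pairs $(a,\tau)$.

**Algorithm 2 (DVR-SOPO).** Fix an epoch length $q$ and replace step 1 of Algorithm 1 as follows. If $q$ divides $t$, let $g_t$ be the mean of $g(\theta_t;\tau)$ over a fresh batch $\mathcal M_0$. Otherwise set $g_t=g_{t-1}+\xi_t$.

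### 4.2 Complexity analysis

**Lemma 4.1 (Gradient error of DVR-SOPO).** *Let Assumptions 3.1–3.3 hold, let $\Delta=2\sqrt\epsilon/M$, and take*
$$q=\Big\lceil\frac1{8\sqrt\epsilon}\Big\rceil,\qquad|\mathcal M_0|\ge\frac{288M^2G_g^2}{\epsilon^2},\qquad|\widehat{\mathcal M}_g|\ge\frac{288G_H^2}{\epsilon^{3/2}}.$$
*Then $\mathbb E\|g_t-\nabla J(\theta_t)\|^2\le\epsilon^2/(144M^2)$ for all $t$.*

**Theorem 4.2 (Convergence rate of DVR-SOPO).** *Let Assumptions 3.1–3.4 hold. Choose $\Delta,T,|\mathcal M_H|$ as in Theorem 3.7 and the remaining parameters as in Lemma 4.1. Then Algorithm 2 satisfies all three conclusions of Theorem 3.7.*

The original restriction $\epsilon\le G_H^2/4$ is not needed.

**Corollary 4.3 (Sample complexity of DVR-SOPO).** *With the smallest admissible parameters, the number of gradient and Hessian-vector queries is, as $\epsilon\to0$,*
$$\mathcal O\Big(\frac{\Delta_JM^2(M^2G_g^2+G_H^2)}{\epsilon^{3}}+\frac{\Delta_JM^2G_H^2}{\epsilon^{2.5}}\Big).$$

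*Proof.* The run uses at most $(1+T/q)|\mathcal M_0|+(T+1)(|\widehat{\mathcal M}_g|+|\mathcal M_H|)$ trajectories, each for a bounded number of queries. ∎

## 5 Discussion

Both convergence theorems follow from one deterministic comparison lemma and the variance of a sample mean. The comparison lemma uses only that the search space contains $g_t$ and $d_t$. It therefore holds for larger subspaces too, including $\mathbb R^n$, where Assumption 3.4 is automatic. The dimension of the search space enters only in Lemma 3.5.

For a plane, Assumption 3.4 remains a substantial hypothesis on the iterates, as it is in the original work. We use it once, in (9). The curvature guarantee does not depend on it.

## Appendix A Detailed proofs

### A.1 Proof of Lemma 3.5

The $z_i$ are martingale differences, so $\|\sum_{i\le h}z_i\|_{L^2}\le G\sqrt{h+1}$. The triangle and Cauchy–Schwarz inequalities give
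$$\|g\|_{L^2}\le RG\sum_h\gamma^h\sqrt{h+1}\le RG\Big(\sum_h\gamma^h\Big)^{1/2}\Big(\sum_h(h+1)\gamma^h\Big)^{1/2}\le G_g.$$
Put $S=\sum_{h<N}\|z_h\|$. Then $\|g\|\le RS/(1-\gamma)$ and $\|S\|_{L^4}\le NG$, so
$$\|H\|_{L^2}\le RL\sum_h(h+1)\gamma^h+\frac{R\|S\|_{L^4}^2}{1-\gamma}\le\frac{RL}{(1-\gamma)^2}+\frac{RN^2G^2}{1-\gamma}\le\sqrt2\,G_H.$$

Now condition on everything drawn before $\mathcal M_H$, which fixes $\theta_t$ and $P_t$. The matrix $X=P_tH(\theta_t;\tau)P_t$ has rank at most two, so $\mathbb E\|X\|_F^2\le2\,\mathbb E\|X\|^2\le4G_H^2$. Apply (1) in the Frobenius norm. This norm dominates the operator norm and does not increase on taking symmetric parts, which proves the last claim. ∎

### A.2 Proof of Lemma 3.6

Let $\varphi_t(d)=\nabla J(\theta_t)^{\mathsf T}d+\frac12d^{\mathsf T}\nabla^2J(\theta_t)d$. On $B_t$ we have $|m_t-\varphi_t|\le\Delta e_t$. Hence (2) and the minimality of $d_{t+1}$ give, for every $d\in B_t$,
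$$J_{t+1}-J_t-\tfrac16M\Delta^3\ \le\ m_t(d)+\Delta e_t\ \le\ \varphi_t(d)+2\Delta e_t. \tag{7}$$
The first inequality with $d=0$ is (4).

**Curvature.** Let $\mu=\lambda_{\min}(\tilde\nabla^2J(\theta_t))$. If $\mu\ge0$, take $d=0$. Otherwise the eigenvectors for $\mu$ lie in $\mathcal L_t$. Take one of length $\Delta$, with its sign chosen so that $\nabla J(\theta_t)^{\mathsf T}d\le0$. In both cases $\varphi_t(d)\le\frac12\mu\Delta^2$, and (7) gives (5).

**The gradient along the previous step.** Let $t\ge1$ and $y=\nabla J(\theta_t)$. Since $\theta_{t-1}=\theta_t-d_t$, (2) gives $\varphi_t(-d_t)\le J_{t-1}-J_t+\frac16M\Delta^3$. Adding (7) yields
$$\varphi_t(-d_t)-\varphi_t(d)\le2\Delta Z_t\qquad(d\in B_t).$$
Both $-d_t$ and $d_t$ belong to $B_t$. These two choices give
$$Z_t\ge0,\qquad -y^{\mathsf T}d_t\le\Delta Z_t. \tag{8}$$

**The rest of the gradient.** Write $P=P_{t-1}$ and $A=\nabla^2J(\theta_{t-1})$. Let $w=g_{t-1}+PH_{t-1}Pd_t$, the gradient at $d_t$ of the restriction of $m_{t-1}$ to $\mathcal L_{t-1}$. By (2) and Assumption 3.4,
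$$\begin{aligned}
\|y-w\|&\le\|y-\nabla J(\theta_{t-1})-Ad_t\|+\|(A-PAP)d_t\|\\
&\qquad+\|\nabla J(\theta_{t-1})-g_{t-1}\|+\|P(A-H_{t-1})Pd_t\|\\
&\le(\tfrac12+C)M\Delta^2+e_{t-1}.
\end{aligned}\tag{9}$$
It remains to show that $\|y\|\le\|y-w\|+Z_t$. If $y^{\mathsf T}w\le0$, then $\|y\|\le\|y-w\|$, and $Z_t\ge0$ finishes the proof.

Suppose $y^{\mathsf T}w>0$. Since $d_t$ minimizes $m_{t-1}$ on the convex set $B_{t-1}$, we have $w^{\mathsf T}(d-d_t)\ge0$ for all $d\in B_{t-1}$. As $0\ne w\in\mathcal L_{t-1}$, this forces $d_t=-\Delta w/\|w\|$. The component of $y$ along $w$ therefore has length $-y^{\mathsf T}d_t/\Delta$, which is at most $Z_t$ by (8). The component of $y$ orthogonal to $w$ equals that of $y-w$, so its length is at most $\|y-w\|$. This proves (6). ∎

### A.3 Proof of Theorem 3.7

Put $u=\epsilon/M$. By (1) and Lemma 3.5, $\mathbb E\|g_t-\nabla J(\theta_t)\|\le u/12$, and the projected Hessian error has mean at most $\sqrt\epsilon/36$. Thus
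$$\mathbb Ee_t\le\frac u{12}+\frac u{18}=\frac{5u}{36},\qquad M\Delta^2=4u,\qquad\frac{\Delta_J}{T\Delta}\le\frac u{48}.$$
Inequality (4) at $t=0$ then gives
$$\mathbb EJ_1-J^*\le\Delta_J+\tfrac{29}{36}u\Delta. \tag{10}$$

**Gradient.** We have
$$\sum_{t=1}^T(J_{t-1}-J_{t+1})=(J_0-J_{T+1})+(J_1-J_T).$$
The first bracket is at most $\Delta_J$. The second vanishes if $T=1$, and its mean is bounded by (10) if $T\ge2$. In either case,
$$\mathbb E\,\frac{J_{\bar t-1}-J_{\bar t+1}}{2\Delta}\le\frac u{48}+\frac14\cdot\frac{29u}{36}=\frac{2u}9.$$
By Lemma 3.6, $\|\nabla J(\theta_{\bar t})\|\le(2+4C)u+W$, where $W=e_{\bar t-1}+Z_{\bar t}\ge0$ and
$$\mathbb EW\le\Big(\frac5{36}+\frac29+\frac23+\frac5{36}\Big)u=\frac76u.$$
The bound in expectation follows because $2+4C+\frac76=3+4\tilde C$. By Markov's inequality, $W\le\frac{28}3u$ with probability at least $7/8$. The probability bound follows because $2+\frac{28}3<12$.

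**Curvature.** Average (5) over $t=1,\dots,T$. The objective values telescope to $J_{T+1}-J_1\ge J^*-J_1$. Using (10) and $2u/\Delta=\sqrt\epsilon$, we obtain
$$\mathbb E\,\lambda_{\min}(\tilde\nabla^2J(\theta_{\bar t}))\ge-\Big(\frac1{48}+\frac{29}{36T}+\frac23+\frac{10}{36}\Big)\sqrt\epsilon\ge-2\sqrt\epsilon.\qquad∎$$

### A.4 Proof of Lemma 4.1

At the start of an epoch, the mean squared error is at most $G_g^2/|\mathcal M_0|$. Each later iteration adds $\xi_t-(\nabla J(\theta_t)-\nabla J(\theta_{t-1}))$ to the error. This increment has conditional mean zero, so the second moments add. By (1) and Lemma 3.5, its second moment is at most $2G_H^2\Delta^2/|\widehat{\mathcal M}_g|$. An epoch has at most $q-1\le1/(8\sqrt\epsilon)$ increments, and therefore
$$\mathbb E\|g_t-\nabla J(\theta_t)\|^2\le\frac{G_g^2}{|\mathcal M_0|}+\frac{G_H^2\sqrt\epsilon}{M^2|\widehat{\mathcal M}_g|}\le\frac{\epsilon^2}{288M^2}+\frac{\epsilon^2}{288M^2}.\qquad∎$$

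### A.5 Proof of Theorem 4.2

Section A.3 uses the construction of $g_t$ only through the bound $\mathbb E\|g_t-\nabla J(\theta_t)\|\le u/12$. Lemma 4.1 supplies that bound for Algorithm 2. ∎

## Appendix B The printed gradient batch sizes

This appendix is not used in the proofs above. Liu et al. print
$$|\mathcal M_g|=\frac{144G_g^2}{\epsilon^2},\qquad|\mathcal M_0|=\frac{288G_g^2}{\epsilon^2},\qquad|\widehat{\mathcal M}_g|=\frac{288G_H^2}{M^2\epsilon^{3/2}}.$$

**What they guarantee.** For $M\le1$, these sizes satisfy our hypotheses. For arbitrary $M$, the calculations in A.3 and A.4 give $\mathbb E\|g_t-\nabla J(\theta_t)\|\le\epsilon/12$. The bound on $\mathbb Ee_t$ thus grows by at most $\epsilon/12$. In A.3, that bound enters the gradient estimate with weight $9/4$ and the curvature estimate with weight at most $6/\Delta$. Both algorithms therefore satisfy
$$\mathbb E\|\nabla J(\theta_{\bar t})\|\le\Big(\frac{3+4\tilde C}M+\frac3{16}\Big)\epsilon,\qquad\mathbb E\,\lambda_{\min}(\tilde\nabla^2J(\theta_{\bar t}))\ge-\Big(2+\frac M4\Big)\sqrt\epsilon.$$
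So the printed parameters give the advertised orders in $\epsilon$ for every fixed $M$.

**Why a correction is necessary.** Take one state, $N=1$, $\gamma=0$ and $\theta=(x,x')\in\mathbb R^2$. Let the action be $a\sim\mathcal N(x,1)$, with cost $-\cos a$. Then $J(\theta)=-e^{-1/2}\cos x$. Assumptions 3.1–3.3 hold with $R=L=1$, $G^4=3$ and any $M\ge1$.

Start from $\theta_0=d_0=0$. All gradient estimates and steps lie on the first axis, which $\nabla^2J$ preserves, so Assumption 3.4 holds with $C=1$. Set $\epsilon=1/64\le G_H^2/4$. Since $\theta_0$ minimizes $J$, we may take $\Delta_J=\epsilon^{3/2}/(24M^2)$, which gives $T=1$.

With the printed batch sizes, the law of $(g_0,H_0)$ in either algorithm does not depend on $M$, and $g_0\ne0$ almost surely. A step shorter than $\Delta$ requires $\|g_0\|\le\|H_0\|\Delta$. The probability of this event tends to zero as $M\to\infty$. Since $\|\nabla J(\theta_1)\|=e^{-1/2}\sin\|d_1\|$,
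$$M\,\mathbb E\|\nabla J(\theta_1)\|\longrightarrow2e^{-1/2}\sqrt\epsilon>0.15.$$
The printed theorems would bound this quantity by $(3+4\tilde C)\epsilon=43/384<0.12$. They therefore fail for all sufficiently large $M$.
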